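\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Counting the Local Minima of\\ Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard justification for sparse Bayesian learning is that its evidence objective is globally minimized at the sparsest solution while having far fewer local minima than $\ell_p$ penalties with $p<1$. We determine how many fewer, for $m\times n$ Gaussian sensing matrices with $m/n\to\delta\in(0,1)$ and deterministic sparse signals. In the noiseless problem, the number of spurious local minima has exact order $\binom nm/n^2$, already for a signal with two nonzero entries. Sparse Bayesian learning therefore improves on the $\ell_p$ count by only a factor of order $n^2$. The same count holds on the zero-variance boundary when the measurements are noisy and the noise variance is learned. Widely separated signal amplitudes are known to remove the spurious minima. We show that the threshold for the ratio of successive amplitudes is $e^{-nH(\delta)}$ on the exponential scale, where $H$ is the binary entropy. At a small model noise variance that does not depend on $n$, exponentially many inaccurate local minima persist behind barriers of height proportional to $n$, with a lower bound on their exponent that tends to $H(\delta)$. The global minimizer, in contrast, is stable to noise whenever the sparsity is a fixed fraction of $m$ below one. No assumption is made on stationary branches.
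\end{abstract}

\section{Introduction}

Sparse Bayesian learning (SBL) assigns a separate Gaussian prior variance to each coefficient of a linear model and chooses these variances by maximizing the evidence \cite{Tipping2001}. Its use in sparse recovery rests largely on two findings of Wipf and Rao \cite{WipfRao2004}. The global minimum of the noiseless objective is attained at the sparsest solution, and the objective tends to have fewer local minima than the $\ell_p$ penalties with $p<1$. For those penalties, every basic solution of the measurement equations is a local minimum \cite{RaoKD1999,GeJiangYe2011}, so an $m\times n$ system has up to $\binom nm$ of them.

The second finding has remained qualitative. Local minima of SBL occur at basic solutions \cite{WipfRao2004}. They must also pass an explicit quadratic test, which few of the $\ell_p$ minima passed in experiments \cite{WipfRaoL0}. If the ordered signal amplitudes decay fast enough, at a rate depending on the dictionary, no spurious minimum remains \cite{WipfRaoWeights,WRN2011}. To our knowledge, neither the number of local minima nor the required decay has been determined for a random dictionary.

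Large-system theory has approached the problem from another side. Xiao and Slock \cite{XiaoSlock2026} derived a scalar Gaussian law for a selected regular branch of SBL stationary points. Their analysis allows several branches and leaves open how many stationary points there are and which ones algorithms select. For separable nonconvex penalties, exact asymptotics of global minimizers are available under a stability condition \cite{Vilucchio2025}. Kac--Rice methods count critical points of spin glasses \cite{ABC2013} and give conditions for nonconvex empirical risks to have trivial landscapes \cite{MontanariSaeed2026}. These results do not count the constrained minima of the nonseparable SBL objective.

The main difficulty is that a basic solution must pass $n-m$ tests, one for each unused column. For a typical basis, each test fails with a probability of order one, which suggests that the surviving fraction is exponentially small. That conclusion is wrong, because the tests become strongly dependent when the observation lies unusually close to the span of $m-1$ columns. We prove a deterministic criterion under which such a hyperplane carries a local minimum, and we count the hyperplanes by a second-moment argument. The matching upper bound reduces the tests to a quadratic form with one negative eigenvalue and uses the smallest singular values of an $m\times(m+1)$ Gaussian matrix.

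We obtain three results. First, the number of spurious local minima has exact order $\binom nm/n^2$, both for noiseless SBL and on the zero-variance boundary of SBL with a learned noise variance. Second, we find the exact exponential rate of amplitude decay at which these minima disappear. Third, we treat a fixed positive model noise variance, as in \cite{XiaoSlock2026}. When it is small, there are exponentially many deep local minima with very large error, although the error of the global minimizer is proportional to the noise level.

\emph{Notation:}
The columns of $A$ are $a_j$, the submatrix indexed by $S$ is $A_S$, and $A_S^+$ is its pseudoinverse. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|x\|_0$ is the number of nonzero entries, and $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ are the ordered magnitudes. Quotients of vectors are entrywise, $\circ$ is the entrywise product, and $\one$ is the all-ones vector. We put $\|w\|_*=\|w\|+|\one\T w|$ and $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. We write $X_n=\Omega_{\rm P}(b_n)$ if $b_n/X_n=O_{\rm P}(1)$, and $X_n=\Theta_{\rm P}(b_n)$ if also $X_n=O_{\rm P}(b_n)$. ``With high probability'' means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

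\section{Problem Formulation and SBL Local Minima}
\label{sec:model}

This section fixes the model and recalls the description of SBL local minima in terms of bases.

\subsection{Gaussian Linear Model}

We observe
\begin{equation}
y=Ax+v,\qquad v\sim\mathcal N(0,\sigma_0^2I_m),
\end{equation}
where $A\in\R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries and is independent of $v$.

\begin{assumption}[Proportional sparse regime]
\label{ass:model}
We have $m/n\to\delta\in(0,1)$. The signal $x$ and the noise level $\sigma_0\ge0$ are deterministic, may depend on $n$, and are not both zero. Moreover, $\|x\|_0<m$.
\end{assumption}

Assumption~\ref{ass:model} is in force throughout. Some statements concern the following bounded-amplitude scaling.

\begin{definition}[Spread model]
The model is \emph{spread} if, for a constant $B$,
\[
\|x\|_\infty\le B,\qquad \sigma_0\le B,\qquad \|x\|^2/m+\sigma_0^2\ge1/B .
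\]
\end{definition}

\subsection{SBL Evidence Objective}

For prior variances $\gamma\in[0,\infty)^n$ and model noise variance $\tau\ge0$, put $\Gamma=\operatorname{diag}(\gamma)$ and $\Sigma=\tau I_m+A\Gamma A\T$. On the domain $\Sigma\succ0$, the objective and the posterior mean are
\begin{align}
\mathcal L(\gamma;\tau)&=\log\det\Sigma+y\T\Sigma^{-1}y,\\
\mu(\gamma)&=\Gamma A\T\Sigma^{-1}y .
\end{align}
Noiseless SBL minimizes $\mathcal L(\cdot\,;0)$. SBL with a learned noise variance minimizes $\mathcal L$ jointly over $(\gamma,\tau)$.

Let $N_0$ be the number of local minimizers of $\mathcal L(\cdot\,;0)$ in its domain. Let $N_{\rm jt}$ be the number of strict local minimizers of the joint problem that have $\tau=0$. Thus $N_{\rm jt}\le N_0$. When $\sigma_0=0$, the true signal corresponds to a singular boundary point at which the infimum $-\infty$ is approached, so every minimizer counted by $N_0$ is spurious.

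\subsection{Bases and KKT Conditions}

Almost surely, every $m$ columns of $A$ are linearly independent. A \emph{basis} is an index set $S$ of size $m$. It is \emph{nondegenerate} if $u^S=A_S^{-1}y$ has no zero entry. In that case let $\gamma^S$ equal $u^S\circ u^S$ on $S$ and zero elsewhere, and define
\begin{equation}
w^S(a)=\frac{A_S^{-1}a}{u^S},\qquad q(w)=\|w\|^2-(\one\T w)^2 .
\end{equation}
Let $M_S$ be the symmetric matrix with $a\T M_Sa=q(w^S(a))$. Like $q$, it has $m-1$ positive eigenvalues and one negative eigenvalue.

\begin{proposition}[Local minima and bases]
\label{prop:bases}
The following hold almost surely for $m\ge2$.
\begin{enumerate}
\item For every $\tau\ge0$, each local minimizer of $\mathcal L(\cdot\,;\tau)$ has at most $m$ positive entries.
\item Each local minimizer of $\mathcal L(\cdot\,;0)$ equals $\gamma^S$ for a nondegenerate basis satisfying
\begin{equation}
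q(w^S(a_j))\ge0\qquad\text{for all }j\notin S .
\label{eq:test}
\end{equation}
\item If all inequalities in \eqref{eq:test} are strict, then $\gamma^S$ is a strict local minimizer. If also $\tr M_S>0$, then $(\gamma^S,0)$ is a strict local minimizer of the joint problem.
\end{enumerate}
\end{proposition}

\emph{Proof:} See Appendix~A.

The sparsity of local minima and the Karush--Kuhn--Tucker (KKT) test \eqref{eq:test} are due to Wipf and Rao \cite{WipfRao2004,WipfRaoL0}. The proof is included for completeness. We call a nondegenerate basis \emph{strict} if it satisfies \eqref{eq:test} with strict inequalities.

\section{Number of Local Minima}
\label{sec:count}

We first describe the mechanism that creates local minima and then count them.

\subsection{Hyperplanes Close to the Observation}

Let $R$ be an index set of size $m-1$, let $\nu$ be a unit normal to the span of $A_R$, and put $\bar u=A_R^+y$. Assume that $\nu\T y\ne0$ and that $\bar u$ has no zero entry. For $j\notin R$, define
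\begin{equation}
\psi_j=\frac{\nu\T y}{\nu\T a_j}\,\frac{A_R^+a_j}{\bar u}\in\R^{m-1}.
\end{equation}
The basic solution for $R\cup\{j\}$ has entry $\nu\T y/\nu\T a_j$ at $j$ and entries $\bar u\circ(\one-\psi_j)$ on $R$.

\begin{proposition}[Hyperplane criterion]
\label{prop:trap}
Suppose that every $m$ columns are independent and that $\|\psi_j\|_*\le1/3$ for all $j\notin R$. If $i\notin R$ minimizes $\prod_l(1-\psi_{il})$, then $R\cup\{i\}$ is a strict basis.
\end{proposition}

\emph{Proof:} See Appendix~A.

Proposition~\ref{prop:trap} is deterministic. Once $\nu\T y$ is small enough, one choice of the last column passes all $n-m$ tests at once.

\subsection{Exact Order of the Count}

\begin{theorem}[Number of local minima]
\label{thm:count}
\mbox{}
\begin{enumerate}
\item If $\max\{|x|_{(2)},\sqrt m\,\sigma_0\}\ge|x|_{(1)}/n$, then
\[
N_0\ge N_{\rm jt}=\Omega_{\rm P}\!\left(n^{-2}\tbinom nm\right).
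\]
\item Suppose that the model is spread, or that $\sigma_0=0$ and the nonzero entries of $x$ form a fixed list of at least two numbers. Then $\E N_0\le Cn^{-2}\binom nm$, and
\begin{equation}
N_0=\Theta_{\rm P}\!\left(n^{-2}\tbinom nm\right),\quad
N_{\rm jt}=\Theta_{\rm P}\!\left(n^{-2}\tbinom nm\right).
\end{equation}
\end{enumerate}
\end{theorem}

\emph{Proof:} See Appendices~B and~C.

The fraction of bases that are SBL local minima tends to zero, in agreement with the experiments in \cite{WipfRaoL0}. It does so only at rate $n^{-2}$. SBL and $\ell_p$ minimization therefore have the same exponential number $e^{nH(\delta)+o(n)}$ of local minima, even for $y=a_1+a_2$.

The statement about $N_{\rm jt}$ applies at every fixed noise level. In the notation of \cite{XiaoSlock2026}, interior joint stationary points satisfy $V_n=\eta_n$. The boundary minima constructed here satisfy $V_n<\eta_n$, because $\tr M_S=m(\eta_n-V_n)$.

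\subsection{Dynamic-Range Threshold}

The uniqueness results of \cite{WipfRaoWeights,WRN2011} require successive amplitudes to decay by sufficiently small factors. The next theorem gives the size of those factors.

\begin{theorem}[Dynamic-range threshold]
\label{thm:range}
Let $\sigma_0=0$ and $\theta=e^{-\alpha n}$ for a fixed $\alpha>0$. Suppose that $|x|_{(j+1)}\le\theta|x|_{(j)}$ for all $j$, with equality for $j=1$. Then
\begin{equation}
\frac1n\log(1+N_0)\xrightarrow{\rm P}\max\{H(\delta)-\alpha,0\}.
\end{equation}
If $\alpha>H(\delta)$, then $N_0=0$ with high probability.
\end{theorem}

\emph{Proof:} See Appendix~D.

For $n=2m$, the critical ratio between the two largest amplitudes is $2^{n}$ on the exponential scale.

\section{Fixed Model Noise Variance}
\label{sec:noise}

The minima of Theorem~\ref{thm:count} come from nearly singular covariances, so a positive $\tau$ might be expected to remove them. We now keep $\tau$ fixed as $n\to\infty$ and write $\operatorname{MSE}(\gamma)=\|\mu(\gamma)-x\|^2/n$.

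\subsection{Local Minima With Extensive Barriers}

\begin{theorem}[Persistence at fixed noise variance]
\label{thm:fixed}
Let the model be spread. There is $\tau_0=\tau_0(\delta,B)>0$ such that, for each fixed $\tau\in(0,\tau_0)$, the following holds with high probability. The objective $\mathcal L(\cdot\,;\tau)$ has a family of at least
\begin{equation}
\exp\{n(H(\delta)-\tau^{1/1000})\}
\label{eq:fixedcount}
\end{equation}
local minimizers, each with $\operatorname{MSE}\ge1/\tau$. Along any continuous path from one of them to another, or to a point with $\operatorname{MSE}<1/\tau$, the objective rises by at least $\tau n$ above its initial value.
\end{theorem}

\emph{Proof:} See Appendix~E.

The theorem includes the matched choice $\tau=\sigma_0^2$ at a sufficiently high, fixed signal-to-noise ratio. The value of $\tau_0$ produced by the proof is extremely small, and we have not tried to optimize it or the exponent $1/1000$.

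\subsection{Stability of the Global Minimizer}

\begin{theorem}[Stable global recovery]
\label{thm:global}
Let $\|x\|_0\le\rho m$ for a fixed $\rho<1$, and let $\tau>0$. With high probability, every global minimizer $\gamma$ of $\mathcal L(\cdot\,;\tau)$ satisfies
\begin{equation}
\operatorname{MSE}(\gamma)\le C(\delta,\rho)\,(\sigma_0^2+\tau).
\end{equation}
\end{theorem}

\emph{Proof:} See Appendix~F.

Theorem~\ref{thm:global} is a noise-stable form of the global optimality result in \cite{WipfRao2004}. The range $\rho<1$ is the one attained by the Bayes estimator with a known sparse prior having a continuous slab \cite{WuVerdu2012}. For a spread model with $\|x\|_0\le\rho m$ and small $\tau=\sigma_0^2$, the same objective thus has a global minimizer with error $O(\tau)$ and exponentially many local minimizers with error at least $1/\tau$. No single large-system error formula can describe all of its local minimizers.

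\section{Conclusion}

We determined the order of the number of SBL local minima under Gaussian sensing. Evidence maximization retains a fraction of order $n^{-2}$ of the basic solutions, and an exponentially large dynamic range is needed to remove them. At a small fixed model noise variance, exponentially many deep minima remain, while the global minimizer is stable. These results concern the landscape and do not show that standard initializations reach the spurious minima. Open questions include the sizes of their basins of attraction, the existence of a limiting constant in Theorem~\ref{thm:count}, and the largest $\tau$ at which exponentially many minima survive.

\appendices

\section{Geometry of SBL Local Minima}

This appendix proves Propositions~\ref{prop:bases} and~\ref{prop:trap} and fixes a normalization used later.

\subsection{Proof of Proposition~\ref{prop:bases}}

Suppose that $\gamma$ is positive on a set $J$ of size $m+1$, and put $r=\Sigma^{-1}y$. The vectors $(a_j\T r)a_j$, $j\in J$, are dependent. Hence some $\Delta\ne0$ gives $Dr=0$ for $D=\sum_{j\in J}\Delta_ja_ja_j\T$.

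We claim that $D\ne0$. Choose $j$ with $\Delta_j\ne0$ and split $J\setminus\{j\}$ into two nonempty groups. Choose $f$ orthogonal to the first group of columns and $f'$ orthogonal to the second, with neither orthogonal to $a_j$. Then $f\T Df'\ne0$.

Along $\Sigma+sD$, the quadratic term of $\mathcal L$ is constant because $(\Sigma+sD)r=y$. The log determinant is strictly concave in $s$. Thus $\gamma$ is not a local minimizer, which proves part~1.

For $\tau=0$, the support of a local minimizer is therefore a basis $S$. On that face,
\[
\mathcal L=\log(\det A_S)^2+\sum_{i\in S}\left[\log\gamma_i+(u^S_i)^2/\gamma_i\right].
\]
A stationary point exists only if $S$ is nondegenerate. It is then $\gamma^S$, and its Hessian on the face is positive definite. At $\gamma^S$ we have $\Sigma^{-1}-rr\T=M_S$, so
\[
\partial_{\gamma_j}\mathcal L=q(w^S(a_j)),\qquad \partial_\tau\mathcal L=\tr M_S .
\]
The first-order necessary conditions give part~2. The second-order sufficient conditions with strict complementarity give part~3.

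\subsection{Proof of Proposition~\ref{prop:trap}}

The basis $S=R\cup\{i\}$ is nondegenerate. Fix $j\notin S$ and define $z$ by $\one+z=(\one-\psi_j)/(\one-\psi_i)$. Subtracting the representations of $y$ in the bases $S$ and $R\cup\{j\}$ gives
\[
\frac{\nu\T y}{\nu\T a_j}\,w^S(a_j)=(-z,1).
\]
Here $z\neq0$, since $a_j$ is not parallel to $a_i$. With $s=\one\T z$,
\[
q(-z,1)=\|z\|^2+s(2-s).
\]
The choice of $i$ gives $s\ge\sum_l\log(1+z_l)\ge0$. Also,
\[
z=(\psi_i-\psi_j)+(\psi_i-\psi_j)\circ\frac{\psi_i}{\one-\psi_i},
\]
so Cauchy--Schwarz gives $s\le\frac23+\frac23\cdot\frac13\cdot\frac32=1$. Hence $q(-z,1)>0$.

\subsection{Normalization and Typical Index Sets}

For an index set $J$, put $e(J)^2=\|x_{J^c}\|^2+m\sigma_0^2$. If $e(J)>0$, multiply $A$ by $\sqrt m$ and $y$ by $\sqrt m/e(J)$. This changes neither the vectors $\psi_j$ nor the signs in Proposition~\ref{prop:bases}. With $\tilde x=x/e(J)$, the model becomes
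\begin{equation}
y=A_J\tilde x_J+y',\qquad y'=\sum_{j\notin J}\tilde x_ja_j+\tilde\sigma a_0,
\label{eq:normalized}
\end{equation}
where $a_0,\ldots,a_n$ are independent standard Gaussian vectors and $\|\tilde x_{J^c}\|^2+\tilde\sigma^2=1$. Thus $y'$ is standard Gaussian and independent of $A_J$. Appendices~B--D use standard Gaussian columns.

Call $J$ \emph{typical} if $x$ has at least $cn$ zero entries outside $J$ and, in the spread model, also $e(J)^2\ge cn$. For a suitable $c$, Hoeffding's inequality for sampling without replacement shows that all but a fraction $e^{-cn}$ of the sets of any given size at most $m$ are typical.

\section{Lower Bound on the Number of Local Minima}

Part~1 of Theorem~\ref{thm:count} and the lower bound in Theorem~\ref{thm:range} follow from one lemma.

\begin{lemma}[Counting strict bases]
\label{lem:lower}
Let $\mathcal R$ be a deterministic family of sets of size $m-1$, and let $0<\theta\le1/n$. Suppose that $e(R)>0$ and $1-x_j^2/e(R)^2\ge\theta^2$ for all $R\in\mathcal R$ and $j\notin R$. If $|\mathcal R|\theta$ grows faster than every power of $n$, then the number of strict bases is $\Omega_{\rm P}(|\mathcal R|\theta/n)$.
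\end{lemma}

For each $R$, use \eqref{eq:normalized} with $J=R$ and put $\epsilon_R=\nu\T y'$. This variable is standard Gaussian. Fix $\eta\in(0,1)$, put $t=\eta\theta/m$, and call $R$ \emph{close} if $|\epsilon_R|\le t$. We first count the close sets and then show that most satisfy Proposition~\ref{prop:trap}.

\subsection{Concentration of the Number of Close Sets}

Let $X$ be the number of close sets in $\mathcal R$. Then $\E X=(1+o(1))\sqrt{2/\pi}\,t|\mathcal R|$.

Take $R,R'\in\mathcal R$ with $l=m-|R\cap R'|\ge4$. Condition on $A_{R\cap R'}$ and project onto the orthogonal complement of its span, identified with $\R^l$. Apply a deterministic orthogonal transformation to the $l-1$ columns indexed by $R\setminus R'$ so that their contribution to $y$ is a multiple of the first transformed column $a$. Do the same for $R'\setminus R$, obtaining $a'$. These transformations preserve the spans and the Gaussian law.

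Now condition on $a$, $a'$, the noise, and all columns outside $R\cup R'$. Up to sign, the two normals are independent and uniform on the unit spheres of $a^\perp$ and $a'^\perp$. The density of one coordinate of such a vector is at most $\sqrt{(l-1)/(2\pi)}$. The projections of the respective vectors $y'$ onto these spaces have lengths $\chi,\chi'$, each with the $\chi_{l-1}$ law. Cauchy--Schwarz gives
\[
\Pr(R,R'\text{ close})\le\frac{2t^2}{\pi}(l-1)\,\E\frac1{\chi\chi'}\le\frac{2t^2}{\pi}\,\frac{l-1}{l-3}.
\]
For fixed $l_0\ge3$, each $R$ has at most $n^{2l_0}$ partners with $l\le l_0$. Therefore
\[
\E X^2\le n^{2l_0}\E X+(1+o(1))\frac{l_0}{l_0-2}(\E X)^2 .
\]
Since $\E X$ is superpolynomial and $l_0$ is arbitrary,
\begin{equation}
X/\E X\xrightarrow{\rm P}1 .
\label{eq:LLN}
\end{equation}

\subsection{Uniform Bounds Within a Hyperplane}

Fix $R$, and let $g$ be an independent standard Gaussian vector. Put $\bar u=\tilde x_R+A_R^+y'$ and $\phi=A_R^+y'/\bar u$. Define
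\[
\bar Y=\|\phi\|_*+\E_g\|A_R^+g/\bar u\|_*+\|\one/\bar u\| .
\]
We show that $\bar Y/m$ is tight, uniformly in $m$ and $\tilde x_R$.

The $(m-1)\times2$ matrix $T=A_R^+[y',g]$ has the matrix Student density proportional to $\det(I_2+T\T T)^{-(m+2)/2}$. The same density results from drawing a $2\times2$ Wishart matrix $V$ with three degrees of freedom and then drawing independent rows from $\mathcal N(0,V^{-1})$ \cite{Dickey1967}. Consequently,
\[
(A_R^+y',A_R^+g)\overset{d}{=}(\beta_0h,\ \beta_1h+\beta_2h').
\]
Here $h,h'$ are independent standard Gaussian vectors. They are independent of $(\beta_0,\beta_1,\beta_2)$, whose law does not depend on $m$ and has $\beta_0>0$.

Condition on these three numbers. Each $\bar u_l$ has density at most $1/\beta_0$. Truncating at a small multiple of $\beta_0/m$ and applying Markov's inequality gives $\|\one/\bar u\|=O_{\rm P}(m)$.

The variables $\xi_l=1-\phi_l$ are independent and have the form $\xi=b/(b+h)$, with $b$ a constant and $h$ standard normal. Let $\varphi$ be the standard normal density. For $s\ge2$, uniformly in $b$,
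\[
\Pr(|\xi|>s)\le2|b|\varphi(b/2)/s\le C/s .
\]
Pairing the two sides of the pole gives, for $b>0$,
\begin{align*}
\big|\E[\xi;\,2<|\xi|\le s]\big|
&\le\int_0^{b/2}\frac br\,|\varphi(b-r)-\varphi(b+r)|\,dr\\
&\le b^2\sup_{r\ge b/2}|\varphi'(r)|\le C .
\end{align*}
The case $b<0$ follows by symmetry. After truncation at level $s$, each $\xi_l$ thus has bounded mean and second moment at most $Cs$. Taking $s$ to be a large multiple of $m$ gives $\|\phi\|_*=O_{\rm P}(m)$.

Finally,
\[
A_R^+g/\bar u=(\beta_1/\beta_0)\phi+\beta_2h'/\bar u,
\]
and $\E_{h'}\|h'/\bar u\|_*\le2\|\one/\bar u\|$. Hence $\|A_R^+g/\bar u\|_*=O_{\rm P}(m)$. A seminorm of a Gaussian vector exceeds half its mean with probability at least an absolute constant. Applying this conditionally on $(A_R,y')$ shows that the conditional mean is also $O_{\rm P}(m)$. This proves the tightness claim.

\subsection{Proof of Lemma~\ref{lem:lower}}

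For $j\notin R$, put $b_j=\nu\T a_j$ and
\[
Y_j=\|A_R^+a_j/\bar u\|_*+\|\one/\bar u\| .
\]
Call a close set \emph{good} if $3tY_j\le|b_j|$ for every $j\notin R$.

Given $A_R$, the components of the other vectors along $\nu$ are independent of their components in the span of $A_R$. The $Y_j$ and $\bar Y$ depend only on $A_R$ and the latter components. Given $\epsilon_R$, the variable $b_j$ is Gaussian with variance $1-\tilde x_j^2$. The representation $a_j=\tilde x_jy'+(1-\tilde x_j^2)^{1/2}g$ shows that $\E[Y_j\mid A_R,y']\le\bar Y$.

At most one $j\notin R$ has $\tilde x_j^2>1/2$, so
\[
\sum_{j\notin R}(1-\tilde x_j^2)^{-1/2}\le\sqrt2\,n+1/\theta\le3/\theta .
\]
A union bound now gives
\[
\Pr(R\text{ not good}\mid R\text{ close})\le\E\min\{1,9\eta\bar Y/m\}\le\omega(\eta).
\]
By tightness, $\omega(\eta)$ can be chosen independent of $n$ and $R$, with $\omega(\eta)\to0$ as $\eta\to0$. By \eqref{eq:LLN} and Markov's inequality, at least $\E X/2$ sets are good with probability at least $1-4\omega(\eta)-o(1)$.

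Each good set yields a strict basis $S=R\cup\{i\}$ by Proposition~\ref{prop:trap}. In that basis, $|u_i^S|\le\frac13\min_l|\bar u_l|$, while $|u^S_l|\ge\frac23|\bar u_l|$ for $l\in R$. Thus $R$ is recovered from $S$ by deleting the coordinate of smallest magnitude, and distinct good sets yield distinct bases. Since $\eta$ is arbitrary, the lemma follows.

\subsection{Proof of Part 1 of Theorem~\ref{thm:count}}

Let $\mathcal R$ consist of the sets that avoid the positions of the two largest magnitudes of $x$. Then $|\mathcal R|=\binom{n-2}{m-1}\ge c\binom nm$, and Lemma~\ref{lem:lower} applies with $\theta=1/(2n)$. There are therefore $\Omega_{\rm P}(n^{-2}\binom nm)$ strict bases.

It remains to discard those with $\tr M_S\le0$. For such a matrix, the positive eigenvalues sum to at most the magnitude of the single negative eigenvalue. For a fresh Gaussian vector $a$, Markov's inequality then gives
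\[
\Pr(a\T M_Sa<0)\ge\tfrac12\Pr(\chi_1^2>2).
\]
If $S$ is typical, at least $cn$ columns outside $S$ are independent of each other and of $(A_S,y)$. The expected number of bases satisfying both \eqref{eq:test} and $\tr M_S\le0$ is consequently at most $e^{-cn}\binom nm$. Part~3 of Proposition~\ref{prop:bases} completes the proof.

\section{Upper Bound on the Number of Local Minima}

We prove that
\begin{equation}
\Pr(S\text{ satisfies \eqref{eq:test}})\le C(L)/n^2
\label{eq:onebasis}
\end{equation}
for every typical basis with $e(S)>0$ and $\|x_S\|\le Le(S)$.

In the spread model, all typical bases satisfy these conditions for some fixed $L$. For a fixed list of amplitudes, every basis either satisfies them or contains the support of $x$ and is degenerate. Summing \eqref{eq:onebasis} gives the expectation bound in Theorem~\ref{thm:count}. Both models also satisfy the hypothesis of part~1 for large $n$, so part~2 follows.

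\subsection{Reduction to a Quadratic Form}

Use \eqref{eq:normalized} with $J=S$, and put $X=[A_S,y']$. Let $p$ be the conditional probability, given $X$, that a fresh Gaussian column $a$ has $q(w^S(a))<0$. Since $S$ is typical, the probability in \eqref{eq:onebasis} is at most $\E e^{-cnp}$.

For $\zeta=(\zeta_S,\zeta_0)\in\R^{m+1}$, the identity $u^S=\tilde x_S+A_S^{-1}y'$ gives
\[
w^S(X\zeta)=\frac{\zeta_S-\zeta_0\tilde x_S}{u^S}+\zeta_0\one .
\]
The quadratic form $\mathcal Q(\zeta)=q(w^S(X\zeta))$ depends on $X$ only through $\ker X$, which is its null space. It has one negative and $m-1$ positive eigenvalues.

The form $\zeta\mapsto q(\zeta_S/u^S+\zeta_0\one)$ has trace $q(\one)=m-m^2<0$, because $q$ vanishes on coordinate vectors. The form $\mathcal Q$ is obtained from it by the shear $\zeta\mapsto(\zeta_S-\zeta_0\tilde x_S,\zeta_0)$, whose singular values lie in $[(1+L)^{-1},1+L]$. By Ostrowski's theorem \cite[Thm.~4.5.9]{HornJohnson}, a congruence multiplies each ordered eigenvalue by a factor between the extreme squared singular values. In an orthonormal basis of $(\ker X)^\perp$, the form $\mathcal Q$ is therefore a positive multiple of
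\[
-\zeta_1^2+\sum_{i=2}^m\beta_i\zeta_i^2,\qquad \beta_i>0,\quad\sum_{i=2}^m\beta_i\le(1+L)^4 .
\]

Condition on $\ker X$ and put $\beta_1=1$. Let $\Lambda$ be the diagonal matrix of the singular values of $X$, in increasing order. By right orthogonal invariance, the coordinates of $X^+a$ in the above basis are $U\Lamb^{-1}g$, where $\Lamb:=\Lambda$, the matrix $U$ is Haar orthogonal, and $g$ is standard Gaussian. The three objects $U,\Lambda,g$ are independent of each other and of $\ker X$. Define
\[
F(\zeta)=\zeta_1-\Big(\sum_{i\ge2}\beta_i\zeta_i^2\Big)^{1/2},\qquad
|\zeta|_\beta^2=\sum_{i\ge1}\beta_i\zeta_i^2 .
\]
Then $F$ is superadditive, $F(\zeta)\ge-\sqrt2|\zeta|_\beta$, and
\begin{equation}
p\ge\Pr\nolimits_g\{F(U\Lambda^{-1}g)>0\}.
\label{eq:pF}
\end{equation}

\subsection{Smallest Singular Values}

Put $s_l=\sqrt m\,\Lambda_{ll}$ and $t_l=s_l^2-s_1^2$ for $l\ge2$. The ordered squared singular values of an $m\times(m+1)$ Gaussian matrix have density proportional to $e^{-\sum_l\lambda_l/2}\prod_{i<j}(\lambda_j-\lambda_i)$ \cite{Muirhead1982}. Thus $s_1^2$ is exponential with mean $2$ and is independent of $t=(t_l)$. The density of $t$ is proportional to
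\[
\prod_{l\ge2}t_le^{-t_l/(2m)}\prod_{2\le i<j}(t_j-t_i).
\]
With $\Pi=\prod_{l\ge2}(1+1/t_l)$, the substitution $t\mapsto t+\one$ gives
\begin{equation}
\E[\Pi f(t)]\le e^{1/2}\,\E f(t-\one)
\label{eq:shift}
\end{equation}
for every nonnegative function $f$ on $\R^{m-1}$.

Szarek \cite[Thm.~1.2]{Szarek1991} proved that, for $l\le m/2$, the $l$th smallest singular value of a square standard Gaussian matrix lies in $[cl/\sqrt m,Cl/\sqrt m]$ with probability at least $1-Ce^{-cl^2}$. Interlacing with $A_S$ and the exponential law of $s_1^2$ imply
\begin{equation}
\Pr(cl^2\le t_l-1,\ t_l\le Cl^2)\ge1-Ce^{-cl^2}
\label{eq:szarek}
\end{equation}
for $2\le l\le m/4$. By monotonicity, the lower estimate extends to all $l\le m$ after decreasing $c$.

For an integer $k$ with $k_0\le k\le m/4$, where $k_0$ is a large constant, put $k_1=\lceil k^{3/4}\rceil$ and $b_l=m\sum_i\beta_iU_{il}^2$. Let $h$ be the unit vector proportional to $(U_{11},\ldots,U_{1k},0,\ldots,0)$. Let $\mathcal E_k$ be the event that
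\begin{gather}
t_k\le Ck^2,\qquad t_l\ge cl^2\quad(l>k_1),\label{eq:E1}\\
F(Uh)\ge\tfrac14\sqrt{k/m},\label{eq:E2}\\
\textstyle\sum_{l\le j}b_l\le C\max\{j,k\}\quad(j\le m).\label{eq:E3}
\end{gather}
For suitable constants,
\begin{equation}
\Pr(\mathcal E_k^c)\le\E[\Pi;\mathcal E_k^c]\le Ce^{-ck}.
\label{eq:Ek}
\end{equation}

To verify this, note that \eqref{eq:shift} and \eqref{eq:szarek} handle \eqref{eq:E1}. The other two conditions depend only on $U$, which is independent of $\Pi$. If $\xi$ is uniform on the unit sphere of $\R^N$, then
\[
\E\exp\Big(\frac N4\sum_{l\le j}\xi_l^2\Big)\le\E e^{\chi_j^2/4}=2^{j/2}.
\]
Applying this to the rows of $U$, then using Jensen's inequality with the normalized weights $\beta_i$ and a union bound over $j\ge k$, handles \eqref{eq:E3}.

For \eqref{eq:E2}, the standard lower tail for random projections gives $(Uh)_1^2=\sum_{l\le k}U_{1l}^2\ge k/(4m)$ except with probability $e^{-ck}$. Given the first row of $U$, the vector $((Uh)_i)_{i\ge2}$ is uniform on a sphere of radius at most one. The same exponential-moment argument, with $j=1$, gives $\sum_{i\ge2}\beta_i(Uh)_i^2\le k/(16m)$ except with probability $Ce^{-ck}$. This proves \eqref{eq:Ek}.

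\subsection{Probability of a Violating Column}

Fix $(U,\Lambda)$ in $\mathcal E_k$. Condition $g$ on
\[
|g_l|\le\min\{1,s_l\}/k\qquad(l\le k_1).
\]
Its coordinates remain independent and symmetric. Summing over dyadic blocks with \eqref{eq:E1} and \eqref{eq:E3}, the conditional mean of $|U\Lambda^{-1}g|_\beta^2$ is at most
\[
k^{-2}\sum_{l\le k_1}b_l+C\sum_{l>k_1}\frac{b_l}{l^2}
\le C\Big(\frac1k+\frac k{k_1^2}+\frac1{k_1}\Big)\le\frac C{\sqrt k}.
\]
For a constant $C_1$, the symmetric set $\mathcal B=\{g:|U\Lambda^{-1}g|_\beta\le C_1k^{-1/4}\}$ therefore has unconditional Gaussian measure at least
\[
\tfrac12\prod_{l\le k_1}\frac{\min\{1,s_l\}}{3k}
\ge\tfrac12(3k)^{-k_1}\min\{1,s_1\}\,\Pi^{-1/2}.
\]

Let $g_*=6C_1k^{-3/4}\sqrt m\,\Lambda h$. By \eqref{eq:E2} and superadditivity, $F(U\Lambda^{-1}g)>0$ throughout $g_*+\mathcal B$. If $k_0$ is large, then
\[
\|g_*\|^2\le Ck^{-3/2}(t_k+s_1^2)\le C\sqrt k+s_1^2/4 .
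\]
Translating a symmetric set by $g_*$ multiplies its Gaussian measure by at least $e^{-\|g_*\|^2/2}$. Equation~\eqref{eq:pF} thus gives, on $\mathcal E_k$,
\[
p\ge e^{-Ck^{3/4}\log k}\,\Pi^{-1/2}Y,\qquad Y=\min\{1,s_1\}e^{-s_1^2/8}.
\]

The variable $Y$ is independent of $(t,U)$ and satisfies $\Pr(Y\le s)\le Cs^2$. Hence $\E e^{-\lambda Y}\le C/\lambda^2$ for all $\lambda>0$. Decompose according to the least $k\in[k_0,m/4]$ for which $\mathcal E_k$ holds. Integrate first over $Y$, and then apply \eqref{eq:Ek} at $k-1$, or $\E\Pi\le e^{1/2}$ when $k=k_0$. This yields
\[
\E e^{-cnp}\le Ce^{-cm}+\frac C{n^2}\sum_{k\ge k_0}e^{Ck^{3/4}\log k-ck}\le\frac C{n^2},
\]
which proves \eqref{eq:onebasis}.

\section{Proof of the Dynamic-Range Threshold}

If $\alpha<H(\delta)$, apply Lemma~\ref{lem:lower}, with parameter $\theta/2$, to the sets avoiding the two largest entries. It gives $N_0=\Omega_{\rm P}(\theta\binom nm/n)$. It remains to prove, for every $\alpha>0$, that
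\begin{equation}
\E N_0\le Cn^3\theta\tbinom nm .
\label{eq:rangeupper}
\end{equation}
We use a quantitative form of the argument in \cite{WipfRaoWeights}.

A basis containing the support of $x$ is degenerate. For any other basis $S$, let $j$ index the largest omitted magnitude, and rescale so that $x_j=1$. Each entry of $x_S$ is either \emph{large}, with magnitude at least $1/\theta$, or \emph{small}, with magnitude at most $\theta$. The number $s$ of small entries is at least two, since $\|x\|_0<m$.

Put $b=A_S^{-1}a_j$. Then
\[
u^S=x_S+b+\theta'b',\qquad 0\le\theta'\le2\theta,
\]
where $b'=A_S^{-1}a'$ for an independent standard Gaussian vector $a'$. The variables $b_i$, $b_i'$, $1/b_i$ and $b_i'/b_i$ are standard Cauchy. Except with probability $Cn^3\theta$, all have magnitude at most $1/(n^2\theta)$.

On that event, $w_i^S(a_j)=b_i/u_i^S$ equals $1+O(n^{-2})$ at small entries and $O(n^{-2})$ at large entries. Therefore
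\[
q(w^S(a_j))=s-s^2+O(s/n)<0 .
\]
Summing over $S$ proves \eqref{eq:rangeupper}. Markov's inequality completes the proof.

\section{Local Minima at Fixed Noise Variance}

We return to the original scaling and put
\[
\kappa=\tau^{1/898},\qquad k=\lfloor\kappa m\rfloor,\qquad \alpha=\kappa^{450},
\]
together with $f=\lceil0.999k\rceil$ and $f'=\lfloor0.9991k\rfloor$. In this appendix $c,C$ depend only on $\delta$ and $B$. The number $\kappa$ is sufficiently small and fixed, and $n\to\infty$.

For most sets $R$ of size $m-k$, we add $f$ columns to obtain a very accurate fit with large coefficients. We then show that this fit is surrounded by a barrier. Standard Gaussian norm and concentration estimates are used as in \cite{Vershynin2018}.

\subsection{An Accurate Sparse Fit}

The next lemma uses the sectioned ensemble of sparse regression codes \cite{VJT2014}. As in \cite{Frieze1990}, concentration strengthens a weak second-moment bound.

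\begin{lemma}[Sparse fit]
\label{lem:fit}
Let $G\in\R^{k\times Mf}$ and $g_0\in\R^k$ be independent and standard Gaussian, with $M\ge c/\kappa$. With high probability, there is a unit vector $\omega$ with exactly $f$ nonzero entries, each of magnitude at least $1/(2\sqrt f)$, such that
\[
\|G\omega-\alpha g_0\|\le C\alpha^2\sqrt{k\log(1/\alpha)} .
\]
\end{lemma}

\begin{IEEEproof}
Divide the columns into $f$ blocks of size $M$. Independently in each block, choose a uniform position, a uniform sign, and a magnitude uniform on $[1,2]$. Normalize the resulting vector to obtain $\omega$. Its nonzero magnitudes lie in $[1/(2\sqrt f),2/\sqrt f]$.

Put $t=\alpha^2$, let $\varphi_t$ be the $\mathcal N(0,t^2I_k)$ density, and define $Z=\E_\omega\varphi_t(G\omega-\alpha g_0)$. With $s=1+\alpha^2+t^2$, Gaussian integration gives $\E Z=(2\pi s)^{-k/2}$ and
\begin{equation}
\frac{\E Z^2}{(\E Z)^2}=\E_{\omega,\omega'}(1-r^2)^{-k/2},\quad r=\frac{\omega\T\omega'+\alpha^2}{s}.
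\label{eq:ratio}
\end{equation}
Also $1-r^2\ge c(t+d)^2$, where $d=\min_\pm\|\omega\pm\omega'\|$. Let $j$ be the number of common positions. For every $a>0$, we have $\Pr(j\ge a)\le2^fM^{-a}$. We split \eqref{eq:ratio} into three ranges.

If $j\le0.01f$, then $|r|\le0.05$, and the integrand is at most $\exp\{2k(\omega\T\omega')^2+2k\alpha^4\}$. Given positions and magnitudes, $\omega\T\omega'$ is a Rademacher sum of variance at most $0.16/f$. This range contributes at most $(1-0.64k/f)^{-1/2}e^{2k\alpha^4}\le2e^{2k\alpha^4}$.

If $0.01f<j\le0.99f$, then $d\ge c$. This range contributes at most $C^kM^{-0.01f}=o(1)$.

For $j>0.99f$, condition on $\omega$ and on the support of $\omega'$. The density of $\omega'$ relative to the uniform measure on its unit sphere is at most $C^f$. Thus $d\le a$ has conditional probability at most $(Ca)^{f-1}$. A dyadic decomposition bounds the contribution by
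\[
M^{-0.99f}C^kt^{-(k-f+1)}\log(2/t)\le C^k\kappa^{0.08k}=o(1).
\]

The Paley--Zygmund inequality now gives $Z\ge\E Z/2$ with probability at least $e^{-2k\alpha^4}/12$. On that event,
\[
\min_\omega\|G\omega-\alpha g_0\|\le t\sqrt{2k\log(2/t)},
\]
where the minimum is over the support of the ensemble. This minimum is $\sqrt2$-Lipschitz in $(G,g_0)$. Gaussian concentration shows that its mean exceeds the displayed bound by at most $C\sqrt{k\alpha^4+1}$. A second application of concentration proves the lemma.
\end{IEEEproof}

\subsection{Construction of a Center}

With high probability, $\|A\|\le C$ and, simultaneously for all $|I|\le m-0.0009k$,
\begin{equation}
\log\det(A_I\T A_I)=\ell(|I|)+o(m),
\label{eq:dets}
\end{equation}
where $\ell(j)=\sum_{i=0}^{j-1}\log(1-i/m)$. Indeed, each determinant is a product of independent variables $\chi^2_{m-i}/m$. Moments of orders $\pm\sqrt m$ bound the probability of a deviation exceeding $m^{2/3}$ by $\exp\{O_\kappa(m)-m^{7/6}\}$. This permits a union bound over all $I$.

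Fix a typical set $R$ of size $m-k$, and put $\varrho=e(R)^2/m\in[c,C]$. Let $P$ project onto the orthogonal complement of the span of $A_R$, identified with $\R^k$. With high probability, $s_{\min}(A_R)\ge\kappa/3$, where $s_{\min}$ denotes the smallest singular value.

Apply Lemma~\ref{lem:fit} with $g_0=Py/\sqrt\varrho$, using columns $\sqrt m\,Pa_j$ for which $j\notin R$ and $x_j=0$. Let $F$ be the support of the resulting vector, chosen as a function of these projected data. Define $u$, supported on $S=R\cup F$, by
\[
u_F=\sqrt{\varrho m}\,\omega_F/\alpha,\qquad u_R=A_R^+(y-A_Fu_F).
\]
We claim that, with high probability,
\begin{gather}
\|y-Au\|^2\le\tau k,\qquad \|u\|\le C\kappa^{-451}\sqrt m,\label{eq:c1}\\
\#\{i\in S:|u_i|<\kappa^{-447}\}\le\kappa^2m,\label{eq:c2}\\
s_{\min}(A_{R\cup I})\ge\kappa^{702}\quad(F\subset I\subset R^c,\ |I|=f').\label{eq:c3}
\end{gather}

The residual bound follows from Lemma~\ref{lem:fit} and $\sqrt\tau=\kappa^{449}$. All entries on $F$ exceed the threshold in \eqref{eq:c2}. Given $A_R$ and the projected data, $u_R$ is Gaussian with mean $x_R$ and covariance
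\[
\varrho(1+\alpha^{-2})(A_R\T A_R)^{-1}.
\]
Its eigenvalues lie in $[c\kappa^{-900},C\kappa^{-902}]$. This gives the norm bound in \eqref{eq:c1}. It also gives $\Pr(|u_i|\le2\kappa^{-447})\le C\kappa^3$ for $i\in R$. The Gaussian Poincar\'e inequality bounds the variance of a Lipschitz-smoothed count by $O_\kappa(m)$, which proves \eqref{eq:c2}.

For \eqref{eq:c3}, first fix $I\subset R^c$ of size $f'$. The squared distance from $Py$ to the span of $PA_I$ is independent of $PA_I$. It has the law of $\chi^2_{k-f'}$ multiplied by $e(R\cup I)^2/m\ge\varrho-B^2\kappa\ge c$. Hence it is at most $\tau k$ with probability at most $(C\kappa^{449})^{k-f'}$.

For a $k\times f'$ standard Gaussian matrix $G$ with $k-f'\ge4$, and for $a\ge1$, \cite[Prop.~10.4]{HMT2011} gives
\[
\Pr\Big\{\|G^+\|\ge\frac{ea\sqrt k}{k-f'+1}\Big\}\le a^{-(k-f'+1)} .
\]
Thus $s_{\min}(\sqrt m\,PA_I)\le\kappa^{700}\sqrt k$ has probability at most $(C\kappa^{700})^{k-f'}$. There are at most $(C/\kappa)^k$ choices of $I$, and $1149\times0.0009>1.03$. With high probability, no $I$ has both the small distance and the small singular value.

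Every $I\supset F$ has the small distance by \eqref{eq:c1}. It therefore satisfies $s_{\min}(PA_I)\ge c\kappa^{700.5}$. Back substitution, using $s_{\min}(A_R)\ge\kappa/3$ and $\|A\|\le C$, proves \eqref{eq:c3}.

\subsection{The Barrier}

We use the standard variational representation \cite{WipfNagarajan2007}
\[
\mathcal L(\gamma;\tau)=\min_z\mathcal F(\gamma,z),
\]
where
\begin{equation}
\mathcal F(\gamma,z)=\log\det\Sigma+\sum_i\frac{z_i^2}{\gamma_i}+\frac{\|y-Az\|^2}{\tau}.
\label{eq:var}
\end{equation}
Here $0/0=0$ and $z_i^2/0=\infty$ for $z_i\ne0$. The function $\mathcal F$ is lower semicontinuous and coercive in $\gamma$. It is convex in $z$, with unique minimizer $\mu(\gamma)$.

Let $\mathcal B_R$ be the closed ball of radius $\kappa^{-444}\sqrt m$ centered at $u$. We show that, for all $\gamma$ and all $z\in\partial\mathcal B_R$,
\begin{equation}
\mathcal F(\gamma,z)\ge\mathcal F(u\circ u,u)+k .
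\label{eq:barrier}
\end{equation}
Fix such a $z$, and define
\[
\Psi(I)=(m-|I|)\log\tau+\ell(|I|)+\sum_{i\in I}(1+\log z_i^2).
\]
Keep one term in the Cauchy--Binet expansion of $\det\Sigma$, and use \eqref{eq:dets} and $\log\gamma_i+z_i^2/\gamma_i\ge1+\log z_i^2$. For $|I|\le m-0.0009k$, this gives
\begin{equation}
\mathcal F(\gamma,z)\ge\Psi(I)+\|y-Az\|^2/\tau-o(m).
\label{eq:Flower}
\end{equation}

Let
\[
I_1=\{i\in S:|u_i|\ge\kappa^{-447},\ |z_i-u_i|\le\kappa^{-445}\}.
\]
By \eqref{eq:c2} and the radius of the ball, $|S\setminus I_1|\le2\kappa^2m$. On $I_1$ we have $|z_i/u_i-1|\le\kappa^2$. Equation~\eqref{eq:c3} gives $\tau(A_S\T A_S)^{-1}\preceq\kappa^{-506}I$, and therefore
\begin{align*}
\mathcal F(u\circ u,u)\le{}&(m-|S|)\log\tau+\ell(|S|)+k+o(m)\\
&+\sum_{i\in S}\left[1+\log(u_i^2+\kappa^{-506})\right].
\end{align*}
On $I_1$, replacing the last logarithm by $\log z_i^2$ costs $O(\kappa^2)$ per index. By \eqref{eq:c1} and Jensen's inequality, removing $S\setminus I_1$ costs at most $C\kappa^2m\log(1/\kappa)$. Since $\ell$ is nonincreasing,
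\begin{equation}
\mathcal F(u\circ u,u)\le\Psi(I_1)+2k .
\label{eq:Fupper}
\end{equation}

If $\|y-Az\|^2\ge\tau m$, then \eqref{eq:Flower} with $I=I_1$ and \eqref{eq:Fupper} prove \eqref{eq:barrier}.

Otherwise, $\Delta=z-u$ satisfies $\|A\Delta\|\le2\kappa^{449}\sqrt m$. Let $I_2$ index the $f'-f$ largest magnitudes of $z$ outside $S$, and put $J=(S\cup I_2)^c$. By \eqref{eq:c3},
\[
\kappa^{-444}\sqrt m=\|\Delta\|\le C\kappa^{-702}\big(\|A\Delta\|+\|z_J\|\big).
\]
It follows that $|z_j|\ge\|z_J\|/\sqrt n\ge\kappa^{259}$ for every $j\in I_2$. Each added index decreases $\ell$ by at most $\log(C/\kappa)$, so
\[
\Psi(I_1\cup I_2)-\Psi(I_1)\ge(f'-f)\log(c\kappa^{519}/\tau)\ge4k
\]
for small $\kappa$. Equations~\eqref{eq:Flower} and~\eqref{eq:Fupper} again give \eqref{eq:barrier}.

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $(\gamma^*,z^*)$ minimize $\mathcal F$ over $[0,\infty)^n\times\mathcal B_R$. By \eqref{eq:barrier}, $z^*$ is interior. Convexity then gives $z^*=\mu(\gamma^*)$. Since $\mu$ is continuous, $\gamma^*$ is a local minimizer of $\mathcal L(\cdot\,;\tau)$. Along any path on which the posterior mean leaves $\mathcal B_R$, the objective rises by at least $k\ge\tau n$.

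Because $x_F=0$, every $z\in\mathcal B_R$ satisfies
\[
\|z-x\|\ge(c\kappa^{-450}-\kappa^{-444})\sqrt m\ge\sqrt{n/\tau}.
\]
Moreover, the set $\{i:|z_i|>\kappa^{-446}\}$ differs from $R$ in at most $f+2\kappa^2m\le2k$ indices. Balls belonging to sets whose symmetric difference exceeds $4k$ are thus disjoint.

The construction succeeds with probability $1-o(1)$ uniformly over typical $R$. By Markov's inequality, it succeeds for at least half of all $R$ with high probability. Greedy selection then gives at least
\[
\frac{\binom n{m-k}}{2\sum_{j\le4k}\binom nj}\ge\exp\{n(H(\delta)-C\kappa\log(1/\kappa))\}
\]
disjoint balls. Since $\kappa=\tau^{1/898}$, this exceeds \eqref{eq:fixedcount} for small $\tau$.

\section{Stability of the Global Minimizer}

Rescale $x$, $v$ and $\sqrt\tau$ by a common factor so that $\sigma_0^2+\tau=1$. Let $T$ be the support of $x$. With high probability, $\|A\|+\|A^+\|\le C$, $\|v\|^2\le2m$, and $|\det A_S|\ge e^{-Cn}$ for all bases. The last estimate follows from $\E|\det A_S|^{-1/2}\le C^m$ and a union bound.

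\begin{lemma}[Inaccurate fits have large volume]
\label{lem:net}
With high probability, the following holds for every basis $S$, every $z$ supported in $S$, every $\epsilon>0$, and every $D\in\{1,2,4,\ldots\}$. If $\|y-Az\|\le\epsilon\sqrt m$ and $D/2<\|z-x\|/\sqrt m\le D$, then
\[
\prod_{i\in S}\min\{1,(|z_i|+\epsilon)/D\}\ge e^{-Cn}/D .
\]
\end{lemma}

\begin{IEEEproof}
Round each factor up to $2^{-l_i}$, with $l_i$ a nonnegative integer. We may assume that $\max_il_i\ge3$. Put $h=2^{-\max_il_i}D\in[\epsilon,D/8]$, and round $z$ to $z'\in h\mathbb Z^S$. Then
\[
D/4\le\|z'-x\|/\sqrt m\le2D,
\]
and $|z_i'|\le2^{1-l_i}D$ whenever $l_i>0$. For given $(S,D,l)$, a volume comparison shows that at most $C^m(D/h)^m2^{-\sum_il_i}$ lattice points satisfy these conditions.

On $\{\|A\|\le C\}$ we also have $\|y-Az'\|\le Ch\sqrt m$. For a fixed lattice point, $y-Az'$ is isotropic Gaussian with variance at least $D^2/16$, so this event has probability at most $(Ch/D)^m$. Each triple $(S,D,l)$ therefore occurs with probability at most $C^m2^{-\sum_il_i}$. The sum over triples with $2^{-\sum_il_i}\le e^{-C_1n}/D$ is at most
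\[
2^nC^me^{-C_1n/2}\sum_DD^{-1/2}\Big(\sum_{j\ge0}2^{-j/2}\Big)^m,
\]
which tends to zero for large $C_1$.
\end{IEEEproof}

Taking $\gamma_i=1+x_i^2$ and $z=x+A^+v$ in \eqref{eq:var} gives
\begin{equation}
\min_\gamma\mathcal L(\gamma;\tau)\le2\sum_{i\in T}\log(1+|x_i|)+Cn .
\label{eq:gupper}
\end{equation}

Let $\gamma$ be a global minimizer, which exists by coercivity. By Proposition~\ref{prop:bases}, it is supported in a basis $S$. Put $\mu=\mu(\gamma)$ and $\epsilon=\|y-A\mu\|/\sqrt m>0$. Since $\Sigma\succeq cA_S(\Gamma_S+\tau I)A_S\T$, equation~\eqref{eq:var} gives
\begin{align*}
\mathcal L(\gamma;\tau)&\ge\sum_{i\in S}\Big[\log(\gamma_i+\tau)+\frac{\mu_i^2+\epsilon^2}{\gamma_i+\tau}\Big]-Cn\\
&\ge2\sum_{i\in S}\log(|\mu_i|+\epsilon)-Cn .
\end{align*}

We may assume that $\|\mu-x\|>\sqrt m$. Choose $D$ as in Lemma~\ref{lem:net}. Because
\[
|\mu_i|+\epsilon\ge\max\{D,|\mu_i|\}\min\{1,(|\mu_i|+\epsilon)/D\},
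\]
the lemma implies
\[
\tfrac12\mathcal L(\gamma;\tau)\ge(m-1)\log D+\sum_{i=1}^n\log(1+|\mu_i|/D)-Cn .
\]
Restrict the sum to $T$ and replace $\mu_i$ by $x_i$. The replacement costs at most $\sum_{i\in T}|\mu_i-x_i|/D\le m$. Hence
\[
\tfrac12\mathcal L(\gamma;\tau)\ge(m-1-|T|)\log D+\sum_{i\in T}\log(D+|x_i|)-Cn .
\]
Comparison with \eqref{eq:gupper} gives $(m-1-|T|)\log D\le Cn$. Thus $D\le C(\delta,\rho)$, which proves Theorem~\ref{thm:global}.

\end{document}
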